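# Deep Q-Learning by Convex Optimization: An Undecidability Result for Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the episodic $Q$-learning algorithm of Gattami (2024), which fits a two-layer ReLU network to each episode by solving a convex program with regularization parameter $\rho$. Under a condition on the horizon, that paper states that the weights converge to a limit $w$ with $\|w-w^\star\|\le C\rho$. We prove limits on every extension of this guarantee.

Fix a rational discount factor in $(0,1)$ and a rational constant step size in $(0,1]$, and run the algorithm in exact arithmetic from the optimal network $w^\star$ itself. We construct problems of fixed dimension and horizon on which it carries out an arbitrary computation. The systems are polynomial contractions without a control input, the costs are positive, and the optimal $Q$-function is exactly a two-layer network. Convergence on these problems is undecidable, and in fact $\Pi^0_3$-complete. There are also problems on which
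$$\|w-w^\star\|=C\rho$$
for all small $\rho$, where $C$ is at least proportional to the running time of a given Turing machine. No computable function of the problem data bounds $C$, and none bounds the number of episodes needed.

## 1. Introduction

### 1.1 Background

Deep $Q$-learning solves a sequence of regression problems, each with labels supplied by the previous network. Its analysis is often obstructed by the nonconvexity of these problems. For two-layer ReLU networks with weight decay, Pilanci and Ergen (2020) removed this obstacle by giving an equivalent convex program.

Gattami (2024) builds an episodic algorithm on that program. His Theorem 1 concerns stable systems whose horizon satisfies an inequality involving the trained weights. It states that the parameters converge to within $C\rho$ of the optimal ones, with a constant $C$ that also involves the trained weights. The paper further argues that learning is fast because convex programs can be solved quickly.

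A user would like these statements in terms of the problem data alone:

1. a test that says on which stable systems the algorithm converges;
2. a bound on $C$ when it does;
3. a bound on the number of episodes.

We show that none of the three exists for constant step sizes.

### 1.2 Related Work

Divergence of temporal-difference methods was shown by Baird (1995) for linear features and by Tsitsiklis and Van Roy (1997) for a nonlinear approximator. Manek and Kolter (2022) show that regularization need not cure such failures. These examples leave open whether the good cases can be characterized and given effective bounds. Gaur et al. (2023) prove error bounds for fitted $Q$-iteration with convex training, under assumptions on sampling and approximation.

For a single regression problem, Mishkin and Pilanci (2023) describe the optimal sets and the regularization path. Del Grande et al. (2026) use dual certificates to obtain rates linear in the regularization parameter, under nondegeneracy conditions. Nghia et al. (2024) characterize linear rates for convex regularizers and show that they can fail for group sparsity. In our examples the rate is exactly linear, and the difficulty lies in its constant. The weight $\sqrt{1+x^2}$ in our certificates is the one identified by Boursier and Flammarion (2023).

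Recurrent networks simulate Turing machines (Siegelmann and Sontag, 1991). Stability is undecidable for saturated linear systems (Blondel et al., 2001) and for linear systems with ReLU controllers (Korda, 2021). In those results the closed-loop system performs the computation. Our system is a contraction, and the computation is performed by training. The closest result in this respect is the Turing completeness of replicator dynamics in games (Andrade et al., 2022). We know of no earlier undecidability result for the convergence of $Q$-learning.

Section 4.2 adapts known ideas. It uses counter machines (Minsky, 1967) and a single neuron with delays, as studied by Cosnard et al. (1992). Stelzer et al. (2021) fold a network into such a neuron using time-varying weights.

### 1.3 Contributions

Our main result is Theorem 1. It holds for each rational discount factor below one and each rational constant step size, with exact arithmetic and the initialization $w_1=w^\star$. It shows that convergence is $\Pi^0_3$-complete, and that the constant $C$ and the number of episodes have no computable bounds.

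The examples have no noise, no exploration problem, no off-policy sampling and no approximation error. Each episode requires a convex program of fixed dimensions. The main work is to place the states of one trajectory so that the global minimizers of these programs, taken over all two-layer networks, follow a prescribed recursion exactly.

### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $(\cdot)_+$ | Entrywise positive part |
| $\lvert v\rvert$, $\lVert v\rVert_1$ | Euclidean norm and $\ell_1$ norm |
| $e_j$ | The $j$th coordinate vector |
| $\mathbf P_V$ | Orthogonal projection on $V$ |
| $b\otimes d$ | The concatenation $(b_0d,b_1d,b_2d,b_3d)$ |
| $\tau_i$ | Running time, possibly infinite, of the $i$th Turing machine on empty input |
| $\Pi^0_3$ | Sets $\{i:\forall a\,\exists b\,\forall b'\ R(i,a,b,b')\}$ with $R$ decidable |

## 2. Limits of Episodic Learning with Convex Optimization

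Consider a system $x_{t+1}=f(x_t)$ on $[-1,1]^n$, with cost $c$ and discount factor $\gamma$. This is the setting of Gattami (2024) with the control constrained to be zero, so we omit the control from the notation. The optimal $Q$-function is the bounded solution of
$$Q^\star(x)=c(x)+\gamma Q^\star(f(x)).$$

A *network* $w$ assigns coefficients $a_j$ to finitely many distinct unit vectors $u_j\in\mathbb R^{n+1}$, its *neurons*. With $X=(1,x)$, put
$$Q(x,w)=\sum_j a_j(u_j^\top X)_+,\qquad \|w\|=\sum_j|a_j|.$$
The training problem is
$$\min_w\ \sum_{t=1}^T\big(Q(x_t,w)-y_t\big)^2+\rho T\|w\|. \tag{1}$$

> **Algorithm 1** (Gattami, 2024; constant step size, no control input). For $k=1,2,\dots$:
>
> 1. Run the system from $x_1$ and observe $x_1,\dots,x_{T+1}$.
> 2. Set $y_t=c(x_t)+\gamma Q(x_{t+1},w_k)$ for $t=1,\dots,T$.
> 3. Let $\hat w_k$ solve (1).
> 4. Set $w_{k+1}=(1-\alpha)w_k+\alpha\hat w_k$.

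Problem (1) is program (6) of that paper with all activation patterns included. Indeed, neurons with the same sign and pattern can be summed without changing the fitted values or increasing the norm. We store a neuron $u$ under the pattern $\{t:u^\top X_t\ge0\}$. Distinct neurons in our examples have distinct patterns, so step 4 agrees with averaging the variables of that program.

We call an instance *benign* if the following hold.

- The map $f$ is a polynomial with rational coefficients. It maps $[-1,1]^n$ into itself and is $\varepsilon$-Lipschitz there. The initial state is rational.
- On this cube, $c$ is positive and $Q^\star=Q(\cdot,w^\star)$ for a network $w^\star$ with rational neurons and coefficients.
- The network $w^\star$ is the unique network of least norm that agrees with $Q^\star$ at $x_1,\dots,x_T$.

Since $c=Q^\star-\gamma Q^\star\circ f$, such an instance is described by finitely many rational numbers. A *family* is a sequence of benign instances, computable from the index $i$, in which $n$ and $T$ do not depend on $i$.

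**Theorem 1.** *Fix rational numbers $\gamma\in(0,1)$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Run Algorithm 1 in exact arithmetic from $w_1=w^\star$.*

**(a) Convergence.** *For every $\Pi^0_3$ set $A$ there is a family such that, for every $\rho\in(0,1]$, the sequence $w_k$ converges on instance $i$ if and only if $i\in A$.*

**(b) The constant.** *There are a family and a number $\delta>0$ with the following properties. If $\tau_i<\infty$, then for all sufficiently small $\rho>0$ we have $w_k\to w$ and*
$$\|w-w^\star\|=C_i\,\rho,\qquad C_i\ge\delta\tau_i-1,$$
*where $C_i$ does not depend on $\rho$. If $\tau_i=\infty$, then $\sup_k\|w_k-w^\star\|>1$ for every $\rho\in(0,1]$.*

**(c) The number of episodes.** *There are a family and a number $\delta>0$ such that, if $\tau_i<\infty$ and $\rho\in(0,1]$, then $w_k\to w$, but $\|w_k-w\|\ge\delta\rho$ for some $k\ge\tau_i$.*

*In (a), in (c), and in the convergent case of (b), every training problem has a unique solution, and $w_k=w^\star+\rho z_k$ with $z_k$ independent of $\rho$.*

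We prove the theorem in Section 4.

**Remark 1.** A total computable bound on $C$, valid whenever the limit exists and is $O(\rho)$ from $w^\star$, would bound $\tau_i$ by (b). It would therefore decide the halting problem. By (c), the same holds for the number of episodes needed to come, and stay, within a given distance of the limit.

Part (a) is optimal, since the Cauchy condition for a computable sequence is itself $\Pi^0_3$. A $\Pi^0_3$-complete set is not computably enumerable. Hence even an infinite computable list of checkable sufficient conditions must miss some convergent instances.

**Remark 2.** We do not use Theorem 1 of Gattami (2024), and we do not claim that our examples satisfy its horizon inequality. Our theorem limits what can replace that inequality and the accompanying constant. For comparison, with fixed rational features and a rational ridge penalty, the same iteration is a rational affine recursion, whose convergence is decidable.

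## 3. An Illustration

The following calculation shows where a large constant can come from. It is not needed in the proof.

Take $\alpha=1$. Write $Q(x_t,w_k)=Q^\star(x_t)+\frac{\rho T}{2}q_k(t)$, and let $\frac{\rho T}{2}\lambda_k(t)$ be the residual of the $k$th regression. Then
$$q_{k+1}(t)=\gamma q_k(t+1)-\lambda_k(t),\qquad t=1,\dots,T.$$
These are $T$ equations for $T+1$ values. The last value is supplied by the way the network extrapolates.

Suppose it extrapolates by $q(T+1)=q(T)/\gamma$. Then $q_{k+1}(T)=q_k(T)-\lambda_k(T)$, so the error accumulates all past residuals. If $\lambda_k(T)$ equals $-1$ for $\tau$ episodes and $0$ afterwards, the limiting error at $x_T$ is $\tau\rho T/2$. In the proof, the residuals record a computation and settle when it halts.

## 4. Proof of Theorem 1

We first reduce a computation to a scalar recursion with one ReLU. We then realize that recursion as a least-squares iteration with one inequality constraint. Finally, we choose states for which (1) produces exactly this iteration.

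### 4.1 An optimality certificate

For $\lambda\in\mathbb R^T$, define $g_\lambda(u)=\sum_{t=1}^T\lambda_t(u^\top X_t)_+$. The following duality argument is standard.

**Lemma 1.** *Let $u_1,\dots,u_M$ be unit vectors whose value vectors $((u_j^\top X_t)_+)_{t\le T}$ are linearly independent. Suppose that $|g_\lambda|<1$ at all other unit vectors. Let $w$ have coefficients $a_j$ at the $u_j$, with $a_jg_\lambda(u_j)=|a_j|$. Then $w$ is the unique solution of (1) for the labels*
$$y_t=Q(x_t,w)+\tfrac{\rho T}{2}\lambda_t.$$
*It is also the unique network of least norm with its values at $x_1,\dots,x_T$.*

*Proof.* For a network $w'$, put $\Gamma(w')=\|w'\|-\sum_t\lambda_tQ(x_t,w')$. By continuity $|g_\lambda|\le1$ on the sphere, so $\Gamma(w')\ge0$. Equality holds for $w$, and it forces $w'$ to use only the neurons $u_j$.

The objective at $w'$ exceeds the objective at $w$ by
$$\sum_t\big(Q(x_t,w')-Q(x_t,w)\big)^2+\rho T\,\Gamma(w').$$
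By linear independence, this vanishes only for $w'=w$. If $w'$ has the same values as $w$, then $\Gamma(w')=\|w'\|-\|w\|$, which gives the last claim. ∎

### 4.2 A scalar recursion

A *counter machine* has finitely many instructions and nonnegative integer counters $\mathsf c_0,\mathsf c_1,\dots,\mathsf c_r$. Each instruction either halts or tests one counter for zero. Each of the two resulting branches changes the counters by $-1$, $0$ or $1$ and jumps to an instruction. On input $i$, the machine starts with $\mathsf c_1=i$ and all other counters zero. Such machines simulate Turing machines (Minsky, 1967).

**Lemma 2.** *For each counter machine there are rational numbers $H_2,\dots,H_N$, not all zero, with the following property. From an input $i$ one can compute rational values $s_k$ for $k\le0$, vanishing for $k\le-N$, such that the sequence continued by*
$$s_k=(\Sigma_k)_+,\qquad \Sigma_k=\sum_{j=2}^NH_js_{k-j}\qquad(k\ge1) \tag{2}$$
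*lies in $[0,\frac14]$ and vanishes for infinitely many $k\geq1$. Moreover:*

1. *If the machine halts, then $s_k=0$ for all large $k$.*
2. *If it does not halt, then $s_k\to0$ if and only if $\mathsf c_0\to\infty$.*
3. *If it makes $\tau$ steps with $\mathsf c_0=0$ throughout, then $s_k=\frac14$ for at least $\tau$ indices $k\ge1$.*

*Proof.* **A recurrent network.** Put $\mathsf e=2^{-\mathsf c_0}$. Encode a configuration by the numbers $\mathsf x_j=2^{-\mathsf c_j}\mathsf e$ and $\mathsf q_l$, where $\mathsf q_l=\mathsf e$ for the current instruction and $\mathsf q_l=0$ otherwise. Thus $\mathsf e=\sum_l\mathsf q_l$.

One step is computed by four ReLU layers without biases. The first three also copy their inputs.

- The first computes $\mathsf z_j=(2\mathsf x_j-\mathsf e)_+$. This is $\mathsf e$ if $\mathsf c_j=0$, and zero otherwise.
- For an instruction $l$ that tests counter $j$, the second computes $(\mathsf q_l+\mathsf z_j-\mathsf e)_+$ and $(\mathsf q_l-\mathsf z_j)_+$. This gives a number $\mathsf t_b$ for each branch $b$, equal to $\mathsf e$ for the branch taken and to zero for the others.
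- The third computes $\mathsf x_{b,j}=(\mathsf x_j+\mathsf t_b-\mathsf e)_+$. This is $\mathsf x_j$ for the branch taken, and zero otherwise.
- Let branch $b$ change counter $j$ by $d_{b,j}$. The fourth layer outputs
$$\mathsf q_l'=\sum_{b\text{ jumps to }l}2^{-d_{b,0}}\mathsf t_b,\qquad \mathsf x_j'=\sum_b2^{-d_{b,0}-d_{b,j}}\mathsf x_{b,j}.$$

Arrange the layers in a cycle. This gives a recursion $\xi_{m+1}=(W\xi_m)_+$, $m\ge0$, with rational $W$ and one nonzero layer at a time. The largest entry of $\xi_m$ is the current value of $\mathsf e$. A halting instruction has no branches, so it leads to $\xi_m=0$.

**One neuron.** Make four numbered copies of each coordinate of $\xi$, and call them *slots*. Write $[a]$ for the coordinate copied by slot $a$, and let $\eta$ be the largest absolute entry of $W$. Set
$$\widetilde W_{ab}=\big(W_{[a][b]}+4\eta\big)/3$$
if $a$ and $b$ have different copy numbers, and $\widetilde W_{ab}=0$ otherwise. Then $0\le\widetilde W_{ab}\le5\eta/3$.

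Give the slots distinct positions $\pi_a$ that are powers of $4$, and let $P$ be the largest. A sum of at most three positions determines its summands, by base-4 expansion. Put $N=8P$ and
$$H_{6P+d}=-\eta+\sum_{\pi_a-\pi_b=d}\widetilde W_{ab}\qquad(|d|\le2P),$$
with all other $H_j$ zero. Define $s_{6Pm-P+\pi_a}=\xi_m([a])/4$ for $m\ge0$, and let all other $s_k$ vanish. This sequence has the listed properties, so it remains to check (2).

For $1\le k<3P$, both sides vanish. Otherwise write $k=6P(m+1)-P+\pi$ with $m\ge0$ and $-2P\le\pi<4P$. Only the entries holding $\xi_m$ contribute to $\Sigma_k$. The positive contributions come from triples $(l,a,b)$ with $a\ne b$ and $\pi=\pi_l+\pi_a-\pi_b$.

If there is no such triple, then $\pi$ is not a slot position and $\Sigma_k\le0$. If there is one, then $\pi$ is within $2P$ of every slot position, and
$$4\Sigma_k=\sum_{(l,a,b)}\widetilde W_{ab}\,\xi_m([l])-4\eta\|\xi_m\|_1 .$$
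When $\pi=\pi_a$, the triples are exactly $(b,a,b)$ with $b\neq a$, and the right side equals $(W\xi_m)([a])$.

When $\pi$ is not a slot position, every triple has $b\notin\{l,a\}$. Two triples satisfy $\pi_l+\pi_a+\pi_{b'}=\pi_{l'}+\pi_{a'}+\pi_b$, so $b=b'$ and $\{l,a\}=\{l',a'\}$. There are thus at most two, and $4\Sigma_k\le(\frac{10}3-4)\eta\|\xi_m\|_1\le0$. This proves (2). ∎

### 4.3 A least-squares iteration

For a sequence indexed by $k$, define
$$(\Delta a)_k=\frac{a_{k+1}-(1-\alpha)a_k}{\alpha}.$$
The operator $\Delta$ fixes constants, and step 4 of Algorithm 1 reads $\hat w=\Delta w$.

In this subsection, vectors have entries $v(1),\dots,v(T_0+1)$. *Inner products and norms use only the first $T_0$ entries.* The last entry represents the prediction at the final state. We use subspaces $V$ on which this inner product is definite, so the least-squares fit $\mathbf P_Vy\in V$ has a well-defined last entry.

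Put $(Sv)(t)=v(t+1)$ for $t\le T_0$, and let $m_\zeta(t)=\zeta^t$.

**Lemma 3.** *Fix a counter machine and a rational $\mu\in(1,1/\gamma]$. There are integers $T_0,K$ and a number $\theta_0>0$ such that, for every rational $\theta\in(0,\theta_0)$, there exist:*

- *a rational subspace $V$ containing $e_1,m_\theta,m_1,m_\mu$;*
- *a rational $\psi\in V$, orthogonal to $m_\theta,m_1,m_\mu$, with $\psi(1)=\theta\mu$;*
- *for each input $i$, a rational $\beta\in V$, computable from $i$ and orthogonal to $m_\theta,m_1$, with $\beta(1)=\theta\mu$ and $\|\beta\|_1\le K$.*

*With $s_k$ from Lemma 2, the iteration*
$$q_1=0,\qquad \hat q_k:=(\Delta q)_k=\gamma\mathbf P_VSq_k-\beta+s_k\psi \tag{3}$$
*has the following properties.*

1. *We have $\langle\psi,\hat q_k\rangle\ge0$, with equality whenever $s_k>0$.*
2. *The residual $r_k=\gamma Sq_k-\hat q_k\in\mathbb R^{T_0}$ satisfies $\|r_k\|_1\le K$.*
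3. *We have $s_k=\langle\phi,\hat q_k+\beta\rangle$ for a vector $\phi$ independent of $i$.*
4. *If $\gamma\mu<1$, then $q_k$ is bounded uniformly in $i$, and it converges if $s_k\to0$.*
5. *If $\gamma\mu=1$, then $q_k-\kappa(s_1+\dots+s_k)m_\mu$ is bounded uniformly in $i$, for a constant $\kappa>0$. The sequence $q_k$ converges if $s_k=0$ for all large $k$.*

*Proof.* Call $m_\theta,m_1,m_\mu$ the *modes*. Let $b^{(J)}=(b_0,b_1,b_2,b_3)$ list the coefficients, in increasing degree, of
$$(\zeta-\theta^J)(\zeta-1)(\zeta-\mu^J).$$
Thus $b_3=1$. For any $d\in\mathbb R^J$, the block $b^{(J)}\otimes d$ is orthogonal to all three modes, wherever it is placed.

**The first 17 entries.** Define
$$\nu=\big(-b^{(1)},\ b^{(3)}\otimes(0,1,\vartheta),\ 0,\ 0,\dots\big).$$
It is supported on the first 16 entries, and $\nu(1)=\theta\mu$. The second block contributes $\vartheta|b^{(3)}|^2$ to $\langle\nu,S\nu\rangle$. Choose $\vartheta$ so that $\langle\nu,S\nu\rangle=0$.

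Let $U$ be spanned by $e_1$, $\nu$ and the modes restricted to $t\le17$. Let $M$ be spanned by the modes restricted to $18\le t\le T_0+1$.

**The remaining entries.** Put $J=4N+3$, $T_0=17+4J$ and $B=|b^{(J)}|^2$. In $\mathbb R^J$, define
$$d_0=\sum_{j=1}^Np_je_{3j+1},\qquad d_j=e_{3j+2}+e_{3N+3+j}\quad(1\le j\le N),\qquad d_{N+1}=e_2.$$
Let $\phi_j$ vanish for $t\le17$, equal $b^{(J)}\otimes d_j$ for $18\le t\le T_0$, and have last entry $h_j$. We take $h_0=0$. The nonzero vector $p$ and the other $h_j$ are chosen below. Set
$$V=U\oplus M\oplus\operatorname{span}(\phi_0,\dots,\phi_{N+1}),\qquad \psi=\nu+\phi_0+\phi_{N+1}.$$
The sum is orthogonal and the $\phi_j$ are mutually orthogonal. Also, $|\phi_j|^2=2B$ for $1\le j\le N$, and $|\phi_{N+1}|^2=B$.

Let $q\in V$ have coefficients $a_j$ on the $\phi_j$. The shift of a mode is a multiple of that mode, and every $d_j$ has first entry zero. Inspection of the supports therefore gives
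$$
\begin{aligned}
\langle\nu,Sq\rangle&=0,&\qquad \langle\phi_{N+1},Sq\rangle&=0,\\
\langle\phi_0,Sq\rangle&=B\sum_{j=1}^Np_ja_j,&\qquad \langle\phi_N,Sq\rangle&=\sum_{j=1}^{N+1}h_ja_j,\\
\langle\phi_j,Sq\rangle&=Ba_{j+1}\quad(1\le j<N).
\end{aligned}\tag{4}
$$
This proves property 3, with $\phi=\phi_{N+1}/B$.

**Choice of $p$ and $h$.** Let $\sigma$ solve $\Delta\sigma=s$ and vanish for $k\le-N$. Then $0\le\sigma_k\le\frac14$. The expressions
$$Z_{j,k}=\big((2\Delta/\gamma)^{j-1}\sigma\big)_{k-N},\qquad j=1,\dots,N,$$
form a triangular basis of the linear forms in $\sigma_{k-N},\dots,\sigma_{k-1}$. Since $\Sigma_k$ is a nonzero form in these variables, there is a rational $p\ne0$ with
$$\gamma B\sum_{j=1}^Np_jZ_{j,k}=-\Sigma_k. \tag{5}$$
This determines $|\psi|$, which does not involve $h$.

Put $A_j=|\psi|^2Z_j$ for $j\le N$, and $A_{N+1}=\sigma$. These form a basis of the linear forms in $\sigma_{k-N},\dots,\sigma_k$. Choose $h$ so that
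$$\Omega_k:=\sum_{j=1}^{N+1}h_jA_{j,k}=\frac{2B}{\gamma}(\Delta A_N)_k. \tag{6}$$
Neither $p$ nor $h$ depends on $i$. Note that $\Omega_k$ is a positive multiple of $(\Delta^{N-1}s)_{k-N}$.

**Choice of $\beta$.** Use the basis $\theta^{t-18},1,\mu^t$ of $M$, which remains a basis at $\theta=0$. Let $m^\perp$ be the third basis vector minus its projection on the span of the first two. At $\theta=0$, the entry $m^\perp(T_0)$ is $\mu^{T_0}$ minus the mean of $\mu^{19},\dots,\mu^{T_0}$, which is positive. Choose $\theta_0\le\frac12$ so that it stays positive on $[0,\theta_0]$. Define
$$\kappa_0=\frac{\gamma\, m^\perp(T_0)}{|m^\perp|^2}>0,\qquad \beta=\nu+\sum_{j=0}^{N+1}\beta_j\phi_j-\kappa_0\Omega_1m^\perp .$$
Here $\beta_j=A_{j,1}-(\Delta A_j)_1$ for $1\le j\le N$, and $\beta_{N+1}=A_{N+1,1}$. The coefficient $\beta_0$ is determined by $\langle\psi,\beta\rangle=|\psi|^2\Sigma_1$. Then $\beta(1)=\theta\mu$ and $\beta\perp m_\theta,m_1$.

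By (4), the coefficients of $q_k$ satisfy
$$
\Delta a_j=\tfrac\gamma2a_{j+1}-\beta_j\ \ (1\le j<N),\qquad
\Delta a_N=\tfrac{\gamma}{2B}\sum_jh_ja_j-\beta_N,\qquad
\Delta a_{N+1}=s-\beta_{N+1}.
$$
The $A_j$ satisfy the same equations without the $\beta_j$. Hence the solution starting at zero is
$$a_{j,k}=A_{j,k}-A_{j,1},\qquad 1\le j\le N+1. \tag{7}$$
Equations (4), (5) and (7) give
$$\langle\psi,\hat q_k\rangle=-|\psi|^2(\Sigma_k-\Sigma_1)-|\psi|^2\Sigma_1+s_k|\psi|^2=|\psi|^2(s_k-\Sigma_k).$$
Property 1 now follows from (2).

**The other coordinates.** For each $j$, the vector $S\phi_j-h_je_{T_0}$ is again a block of the form $b^{(J)}\otimes d$. Thus $\mathbf P_MS\phi_j=h_j\mathbf P_Me_{T_0}$.

Let $\omega_k=\langle m^\perp,q_k\rangle/|m^\perp|^2$ be the coefficient of $\mu^t$ in the $M$-component of $q_k$. By (6), (7) and the choice of $\beta$,
$$\Delta\omega=\gamma\mu\,\omega+\kappa_0\Omega,\qquad\omega_1=0. \tag{8}$$
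The remainder $q'_k=q_k-\omega_km_\mu$ satisfies
$$\Delta q'=\gamma\mathbf P_VSq'-\beta+s\psi-\kappa_0\Omega\, m_\mu .$$
Its coefficients $a_1,\dots,a_{N+1}$ are given by (7). Consider its other components in the following order.

- The coefficient $a_0$ is updated with the factor $1-\alpha$.
- The two remaining coordinates in $M$ are updated with the factors $1-\alpha+\alpha\gamma\theta$ and $1-\alpha+\alpha\gamma$.
- The $U$-component is updated with the operator $(1-\alpha)I+\alpha\gamma\mathbf P_US$. Its norm is at most $1-\alpha+\alpha\gamma$, since $|Sv|\le|v|$ on $U$.

Each update is a contraction plus an input that is affine in $s_k$, $\Omega_k$ and the preceding components. So $q'_k$ is bounded, and it converges if $s_k\to0$.

The bounds on $q_k'$ and $\beta$ are uniform in $i$ and $\theta$. Indeed, $s$ and $\sigma$ lie in $[0,\frac14]$, while $B,p,h,\nu,m^\perp$ and $\mathbf P_M$ are continuous on $[0,\theta_0]$, with $p\ne0$ throughout. On $U$ we used only that a projection has norm one. Since
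$$r_k=\gamma Sq'_k-(\Delta q')_k-\kappa_0\Omega_km_\mu,$$
property 2 follows.

If $\gamma\mu<1$, then (8) is also a contraction, which gives property 4. If $\gamma\mu=1$, then $\omega_k=\alpha\kappa_0\sum_{1\le l<k}\Omega_l$. Each $\Omega_l$ is a fixed linear combination of $s_{l-N},\dots,s_{l-1}$ whose coefficients have positive sum. This gives property 5. ∎

### 4.4 Placing the states

Fix a rational $\theta>0$ with
$$\theta<\min\{\theta_0,\ \varepsilon,\ 1/(12K)\},\qquad \theta^2<1-\gamma.$$
Let $L=\{v\in V:\langle\psi,v\rangle=0\}$, so that $V=L\oplus\mathbb Re_1$. Put $n=\dim L+2$. Since $L$ contains the modes, $n\ge5$.

We add $n+2$ states at the beginning of the episode. From now on, states are numbered $t=-n-1,\dots,T_0+1$, so that $T=T_0+n+2$. Let $\mathcal J=\{-n,\dots,-1\}$. Define signs $\varsigma_j=(-1)^{j+1}$ for $j\in\mathcal J$, and $\varsigma_2=1$.

The compact set
$$\mathcal R=\{(s,r):\ 0\le s\le\tfrac14,\ \ \|r\|_1\le K,\ \ r-\beta+s\psi\perp V\}$$
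contains $(0,\beta)$ and every pair $(s_k,r_k)$. Its elements satisfy
$$r(1)=(1-s)\theta\mu,\qquad \langle r,v\rangle=\langle\beta,v\rangle\quad(v\in L). \tag{9}$$
In particular, $r\perp m_1,m_\theta$.

Our configuration will be a perturbation of the planar one given by
$$\chi_t=\tfrac12\theta^{\,t+n+1},\qquad \bar X_t=(1,\chi_t,0,\dots,0),\qquad \bar u_j=\frac{(-\chi_j,1,0,\dots,0)}{\sqrt{1+\chi_j^2}}.$$

**Lemma 4.** *There are rational points $X_t=(1,x_t)\in\mathbb R^{n+1}$, rational unit vectors $u_j^\pm$ $(j\in\mathcal J)$ and $u_2^+$, and rational numbers $\Lambda$ and $\lambda_t$ $(t\le0)$, with the following properties.*

1. *The value vectors of the $u_j^\pm$, $j\in\mathcal J$, on all $T+1$ states form a basis of $\mathbb R^{n+2}\oplus L$. On $t\ge1$, the value vector of $u_2^+$ is a positive multiple of $e_1$.*
2. *For $(s,r)\in\mathcal R$, extend $\lambda$ by $\lambda_t=\Lambda r(t)$ for $1\le t\le T_0$. Then $g_\lambda(u_j^\pm)=\varsigma_j$ for $j\in\mathcal J$, and $g_\lambda(u_2^+)=1$ if $s=0$. At every unit vector other than these $2n+1$ neurons, $|g_\lambda|<1$.*

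*The points and neurons can be taken arbitrarily close to $\bar X_t$ and $\pm\bar u_j$. The number $\Lambda$ exceeds a positive constant independent of $i$.*

*Proof.* **The planar certificate.** Take the continuous piecewise linear function with knots $\chi_{-n-1},\dots,\chi_0$ that vanishes outside $(\chi_0,\chi_{-n-1})$ and equals $\varsigma_j\sqrt{1+\chi_j^2}$ at $\chi_j$ for $j\in\mathcal J$. For $t\le0$, let $\bar\lambda_t$ be the jump of its slope at $\chi_t$. For $t\ge1$, put
$$\bar\lambda_t=\bar\Lambda r(t),\qquad \bar\Lambda=\frac{\sqrt{1+\chi_2^2}}{\mu(1-\theta)\chi_2}\le\frac3{\chi_2}.$$
The sum of $\bar\lambda_t\bar X_t$ vanishes over each of the two ranges. Hence the corresponding function $\bar g$ is even and vanishes at $\pm e_1$. It depends only on the first two coordinates, and
$$\bar g(-\chi,1,0,\dots,0)=E(\chi):=\sum_t\bar\lambda_t(\chi_t-\chi)_+=\sum_t\bar\lambda_t(\chi-\chi_t)_+ .$$

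For $\chi\ge\chi_1$, the function $E$ is the one chosen above. By (9), $E(\chi_2)=(1-s)\sqrt{1+\chi_2^2}\ge\frac34$. For $\chi\le\chi_3$, the last expression gives
$$|E(\chi)|\le\bar\Lambda K\chi_3\le3K\theta\le\tfrac14.$$

Let $j\in\mathcal J\cup\{2\}$. On each piece adjacent to $\chi_j$, the function $\varsigma_jE$ drops by at least $\frac12$ over a length less than $\frac12$. So the two slopes have opposite signs and absolute values above $1$, and $\varsigma_j\bar\lambda_j<-2$. On these pieces, both functions $\sqrt{1+\chi^2}\pm E(\chi)$ are strictly monotone and nonnegative at the endpoints. Therefore
$$|\bar g(u)|<1\quad\text{for all unit vectors }u\ne\pm\bar u_j,\quad j\in\mathcal J\cup\{2\}. \tag{10}$$

**Nearby configurations.** Suppose that the $X_t$, the $\lambda_t$ with $t\le0$, and $\Lambda$ are close to their planar values. Write
$$v_j=\sum_{t\le j}\lambda_tX_t,\qquad \ell=v_{T_0}.$$
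For $j\in\mathcal J\cup\{2\}$ and $u$ near $\bar u_j$, we have
$$\varsigma_jg_\lambda(u)=\min\{\varsigma_jv_{j-1}^\top u,\ \varsigma_jv_j^\top u\}.$$
Near $-\bar u_j$, the same formula holds with $\ell-v_{j-1}$ and $\ell-v_j$.

Let $o_j^+$ be the point nearest the origin on the line through $v_{j-1}$ and $v_j$. Define $o_j^-$ likewise from $\ell-v_{j-1}$ and $\ell-v_j$. Both lines have direction $X_j$.

In the planar configuration, $\ell=0$ and $o_j^\pm=\pm E(\chi_j)\bar u_j/\sqrt{1+\chi_j^2}$. The inner products of $v_{j-1}$ and $v_j$ with $\bar X_j$ are
$$\chi_jE(\chi_j)-(1+\chi_j^2)E',$$
where $E'$ runs through the two one-sided slopes at $\chi_j$. They have opposite signs and absolute values at least $0.4$. So each $o_j^\pm$ lies strictly between the two points that define its line, and this persists under small perturbations.

Fix small neighborhoods of the $\pm\bar u_j$ on the sphere. By (10) and compactness, the following holds for all sufficiently close configurations, uniformly over $\mathcal R$. Outside these neighborhoods, $|g_\lambda|<1$. Inside them,
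$$0<\varsigma_jg_\lambda(u)\le\varsigma_j(o_j^\pm)^\top u,$$
with equality on the right at $u=\varsigma_jo_j^\pm/|o_j^\pm|$.

Property 2 will therefore hold with $u_j^\pm=\varsigma_jo_j^\pm$, evaluated at $s=0$, once we arrange that:

- **(A)** for $j\in\mathcal J$, the $o_j^\pm$ are unit vectors independent of $(s,r)$;
- **(B)** the $o_2^\pm$ depend only on $s$, with $|o_2^-|<1$ and $|o_2^+|\le1$, and $|o_2^+|=1$ exactly when $s=0$.

**Lifting the polygon.** Identify $\mathbb R^2\subset\mathbb R^n\subset\mathbb R^{n+1}$ with the initial coordinates. The planar points $\bar v_{-n-1},\dots,\bar v_{-1}$ form a polygonal path. Its $n$ edges touch the unit sphere at the interior points $\varsigma_j\bar u_j$.

We construct an arbitrarily close rational path $p_{-n-1},\dots,p_{-1}$ in $\mathbb R^n$ with two further properties. Its edges touch the unit sphere at rational points $o_j$ that form a basis of $\mathbb R^n$. Also, $p_{-1}$ and $p_{-2}$ are linearly independent modulo $\mathbb R^2$.

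Each point below is chosen close to its planar counterpart. Start with a rational unit vector $o_{-1}\notin\mathbb R^2$. In its tangent hyperplane, choose a rational $p_{-1}\notin\mathbb R^2+\mathbb Ro_{-1}$. Given $p_j$ and $o_j$, choose a rational $p_{j-1}$ on the line through them, beyond $o_j$.

If $j>-n$, consider
$$\{o\in\mathbb R^n:\ |o|=1,\ p_{j-1}^\top o=1\}.$$
This is a sphere of positive radius and dimension $n-2$. It contains the rational point $o_j$, so its rational points are dense, by stereographic projection. Every open piece of it spans $\mathbb R^n$. We can thus choose $o_{j-1}$ on it, outside the span of the earlier choices. This completes the path.

Now take a small rational $\eta>0$ with $\sqrt{1-\eta^2}$ rational, and prescribe
$$\ell=2\eta e_{n+1},\qquad v_j=\eta e_{n+1}+\sqrt{1-\eta^2}\,p_j\quad(-n-1\le j\le-1).$$
Then $o_j^\pm=\eta e_{n+1}\pm\sqrt{1-\eta^2}\,o_j$ for $j\in\mathcal J$, which gives (A). We next define states that produce these sums.

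**The states.** Choose a rational basis $m_1,m_\theta,l_1,\dots,l_{n-4}$ of $L$ with $l_a(1)=l_a(2)=0$. Complete $e_1,e_2,p_{-1},p_{-2}$ to a basis of $\mathbb R^n$ by rational vectors $\zeta_1,\dots,\zeta_{n-4}$ with first coordinate zero. For $X_1,X_2,\Lambda$ and a small $\eta'>0$, all chosen below, put
$$X_t=\frac{\chi_t-\chi_2}{\chi_1-\chi_2}X_1+\frac{\chi_1-\chi_t}{\chi_1-\chi_2}X_2+\eta'\sum_al_a(t)\zeta_a\qquad(t\ge1). \tag{11}$$
By (9),
$$\sum_{t=1}^{T_0}\Lambda r(t)X_t=\Lambda\eta'\sum_a\langle\beta,l_a\rangle\zeta_a$$
for all $(s,r)\in\mathcal R$. Let $v_0$ be $\ell$ minus this vector, and let $v_{-n-2}=0$. For $t\le0$, define $\lambda_t$ and $X_t$ by
$$\lambda_tX_t=v_t-v_{t-1},$$
with $X_t$ having first coordinate $1$. These are close to their planar values, because the $\bar\lambda_t$ with $t\le0$ are nonzero. The sums $v_j$ and $\ell$ are now as prescribed.

To obtain (B), first consider the provisional choice
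$$\eta'=0,\qquad X_1=\bar X_1,\qquad X_2=\bar X_2,\qquad \Lambda=\sqrt{1-4\eta^2}\,\bar\Lambda.$$
At $s=0$ it gives
$$o_2^+=\ell+\sqrt{1-4\eta^2}\,\bar u_2,\qquad o_2^-=-\sqrt{1-4\eta^2}\,\bar u_2.$$
So $|o_2^+|=1$ and $|o_2^-|<1$.

Keep $\eta$ fixed and perturb this choice by a much smaller amount. Take $\eta'>0$ and $\Lambda$ rational, and take a rational unit vector $o$ near $o_2^+$. Choose a rational $X_1$ near $\bar X_1$, with first coordinate $1$, that satisfies the linear equation
$$o^\top(v_0+\Lambda\theta\mu X_1)=1.$$
This is possible because the second coordinate of $o$ is bounded away from zero. Let $X_2$ be the multiple of $v_0+\Lambda\theta\mu X_1-o$ with first coordinate $1$. It is close to $\bar X_2$ and orthogonal to $o$. At $s=0$ we now have $o_2^+=o$, and still $|o_2^-|<1$.

For general $s$, the vectors $o_2^+$ and $o_2^-$ are the projections on $X_2^\perp$ of $v_1$ and $\ell-v_1$, where
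$$v_1=v_0+(1-s)\Lambda\theta\mu X_1.$$
They are affine in $s$. At $s=1$ they have norm less than $1$, since $v_0$ and $\ell$ are small. Convexity of the norm gives (B).

**The span.** By closeness to the planar configuration, $(u_j^+)^\top X_t$ is positive for $t<j$ and negative for $t>j$. It vanishes for $t=j$. The signs for $u_j^-$ are the opposite ones. This proves the claim about $u_2^+$. It also shows that the value vectors of the $u_j^+$, $j\in\mathcal J$, form a triangular basis of the vectors supported on $t\le-2$.

On the states $t\ge-1$, every $u_j^-$ acts linearly. Consider the $n\times n$ matrix of inner products of the $u_j^-$ with
$$X_{-1},\ X_0,\ X_1,\ X_2,\ \zeta_1,\dots,\zeta_{n-4}.$$
Keep the path $p$ fixed, and let $\eta$ and the later perturbations tend to zero. Then $u_j^-\to-\varsigma_jo_j$, while $X_0$ and $X_{-1}$ tend to nonzero multiples of $p_{-1}$ and $p_{-1}-p_{-2}$. The limiting matrix pairs two bases of $\mathbb R^n$. So the matrix is invertible for small perturbations.

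By (11), linear combinations of these $n$ neurons therefore realize exactly the following on $t\ge-1$: arbitrary values at $t=-1,0$, together with an arbitrary element of $L$ on $t\ge1$. Property 1 follows. Finally, we may take $\Lambda\ge\bar\Lambda/2$. ∎

### 4.5 The system and its cost

Let $x^{(1)}$ denote the first coordinate of a state. Let $\varphi$ be the vector-valued Lagrange polynomial with $\varphi(x_t^{(1)})=x_{t+1}-\theta x_t$ for $t\le T_0$, and set
$$f(x)=\theta x+\varphi(x^{(1)}).$$
The trajectory of $f$ from $x_{-n-1}$ consists of the states in Lemma 4. As these approach their planar positions, the coefficients of $\varphi$ tend to zero. We may therefore assume that $f$ maps $[-1,1]^n$ into itself and is $\varepsilon$-Lipschitz there.

Consider the function
$$\bar Q(\chi)=(\chi_{-3}-\chi)_++(\chi-\chi_{-1})_+ .$$
For $\chi\ge0$, it lies between $(1-\theta^2)\max(\chi,\chi_{-3})$ and $\max(\chi,\chi_{-3})$. For $\chi<0$, we have $\bar Q(\chi)\ge\bar Q(\theta\chi)\ge\chi_{-3}$. In both cases,
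$$\bar Q(\chi)-\gamma\bar Q(\theta\chi)\ge(1-\theta^2-\gamma)\chi_{-3}>0. \tag{12}$$

Give $u_{-3}^-$ and $u_{-1}^+$ rational coefficients close to $\sqrt{1+\chi_{-3}^2}$ and $\sqrt{1+\chi_{-1}^2}$. These have the signs $\varsigma_{-3}=\varsigma_{-1}=1$. Give every other $u_j^\pm$, $j\in\mathcal J$, a small nonzero rational coefficient of sign $\varsigma_j$. Give $u_2^+$ the coefficient zero, and call the resulting network $w^\star$.

On the cube, $Q(x,w^\star)$ is uniformly close to $\bar Q(x^{(1)})$. By (12), the cost
$$c(x)=Q(x,w^\star)-\gamma Q(f(x),w^\star)$$
is positive. Its optimal $Q$-function is $Q(\cdot,w^\star)$. Lemma 1, with the certificate for $(0,\beta)$, shows that $w^\star$ is the unique interpolant of least norm. The instance is thus benign. It remains so when $w^\star$ and $c$ are multiplied by a positive rational number.

The instance can be computed from $i$. The objects $\theta,K,V,\psi,n,T$ are fixed, and $\beta$ is computable. For given rational candidates, properties 1 and 2 of Lemma 4, the sign patterns, the inequality $\Lambda\ge\bar\Lambda/2$ and the requirements on $f$ and $c$ are first-order statements over the reals. Such statements are decidable (Tarski, 1951). A valid rational choice exists, so exhaustive search finds one.

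### 4.6 The iterates

Define $\tilde q_k(t)=\Lambda q_k(t)$ for $t\ge1$. For $t\le0$, define it by
$$\tilde q_1(t)=0,\qquad(\Delta\tilde q)_k(t)=\gamma\tilde q_k(t+1)-\lambda_t. \tag{13}$$
This is a cascade of scalar contractions. So $\tilde q_k$ is bounded if $q_k$ is bounded, and it converges if and only if $q_k$ does.

By Lemma 4, the value vectors of our $2n+1$ neurons form a basis of $\mathbb R^{n+2}\oplus V$. They remain independent on the $T$ training states, because the inner product is definite on $V$. Let $z_k$ be the network on these neurons with values $\frac T2\tilde q_k$, and put $\hat z=\Delta z$. These sequences do not depend on $\rho$ or on the scale of $w^\star$.

Let $a_{\min}$ be the least absolute value of a nonzero coefficient of $w^\star$. We claim that
$$w_k=w^\star+\rho z_k\ \text{ and }\ \rho\|\hat z_k\|\le a_{\min}\quad\Longrightarrow\quad w_{k+1}=w^\star+\rho z_{k+1}, \tag{14}$$
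and that the $k$th training problem then has a unique solution.

Indeed, the labels are $y_t=Q^\star(x_t)+\frac{\rho T}2\gamma\tilde q_k(t+1)$. By (3) and (13), the residual of the candidate $w^\star+\rho\hat z_k$ is $\frac{\rho T}2\lambda$, where $\lambda$ is the certificate for $(s_k,r_k)\in\mathcal R$.

For $j\in\mathcal J$, the candidate's coefficient at $u_j^\pm$ is zero or has sign $\varsigma_j$. Its coefficient at $u_2^+$ is a positive multiple of $\langle\psi,\hat q_k\rangle$. By Lemma 3, this coefficient is nonnegative, and it vanishes unless $s_k=0$. Lemmas 4 and 1 now show that the candidate is the unique solution of (1). This proves (14).

It remains to choose the scale of $w^\star$.

- **Suppose $\gamma\mu<1$.** Property 4 of Lemma 3 and (13) give a bound on $\sup_k\|\hat z_k\|$ that is computable from $i$. Scale $w^\star$ so that $a_{\min}$ exceeds it. Then $w_k=w^\star+\rho z_k$ for all $k$ and all $\rho\in(0,1]$.
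- **Suppose $\gamma\mu=1$.** The certificates are bounded, and $\Delta\tilde q=\gamma S\tilde q-\lambda$ on the training states. So $\|\hat z_k\|\le G(1+\|z_k\|)$ with a computable $G$. Scale $w^\star$ so that $a_{\min}\ge2G$. Then (14) applies whenever $\rho\le1$ and $\rho\|z_k\|\le1$.

**Part (a).** Every $\Pi^0_3$ set can be written as
$$A=\{i:\ \text{for each }a,\ R(i,a,b)\text{ holds for only finitely many }b\}$$
with $R$ decidable. This follows from the $\Sigma^0_2$-completeness of finiteness for computably enumerable sets (Soare, 1987, Chapter IV).

Use a counter machine that runs through all pairs $(a,b)$, once each. At stage $m$ it raises $\mathsf c_0$ to $m$ and evaluates $R$ on the $m$th pair, using its other counters. If $R$ holds, it lowers $\mathsf c_0$ to $\min(a,m)$ and raises it again. The machine never halts, and $\mathsf c_0\to\infty$ exactly when $i\in A$.

Take $\gamma\mu<1$. If $i\in A$, then $s_k\to0$, so $q_k$ and $w_k$ converge. Conversely, if $w_k$ converges, then $s_k$ converges by property 3 of Lemma 3. It vanishes infinitely often, so its limit is zero, and $i\in A$.

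**Part (b).** Use a counter machine that keeps $\mathsf c_0=0$ and simulates the $i$th Turing machine, making at least one step for each simulated step. Take $\gamma\mu=1$.

If $\tau_i<\infty$, then $z_k$ converges to some $z$. For $\rho\le\min(1,1/\sup_k\|z_k\|)$, implication (14) applies at every step. Hence $w_k\to w^\star+\rho z$, and $C_i=\|z\|$. Since $\sum_{k\ge1}s_k\ge\tau_i/4$, property 5 of Lemma 3 gives
$$C_i\ \ge\ \frac{|Q(x_1,z)|}{|X_1|}\ \ge\ \frac{T\bar\Lambda}{4\sqrt{n+1}}\Big(\frac{\kappa\mu\,\tau_i}{4}-K'\Big),$$
with $K'$ independent of $i$. Together with $C_i\ge0$, this implies $C_i\ge\delta\tau_i-1$ for some $\delta>0$.

If $\tau_i=\infty$, the same property gives $\|z_k\|\to\infty$. Implication (14) applies until the first $k$ with $\rho\|z_k\|>1$. At that $k$, we have $\|w_k-w^\star\|>1$.

**Part (c).** Use the machine from (b), now with $\gamma\mu<1$. If $\tau_i<\infty$, then $q_k\to q$ and $w_k\to w$, and $s_k=\frac14$ for some $k\ge\tau_i$. For this $k$, property 3 of Lemma 3 gives
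$$\frac\alpha4=\big\langle\phi,\ (q_{k+1}-q)-(1-\alpha)(q_k-q)\big\rangle.$$
So $|q_{k'}-q|\ge\alpha/(8|\phi|)$ for $k'=k$ or $k'=k+1$. For every $t\ge1$,
$$\|w_{k'}-w\|\ \ge\ \frac{\rho T\Lambda}{2\sqrt{n+1}}\,|q_{k'}(t)-q(t)|.$$
Choosing the largest entry gives $\|w_{k'}-w\|\ge\delta\rho$, with $\delta>0$ independent of $i$. This proves Theorem 1. ∎

## 5. Conclusions

Solving each regression problem to global optimality does not make episodic $Q$-learning predictable. With a constant step size and exact arithmetic, the algorithm can perform any computation while evaluating a contraction, even when it starts at the correct network. Its convergence is undecidable. Among the instances where it converges to within $C\rho$ of that network, neither $C$ nor the number of episodes has a computable bound. An effective guarantee therefore needs assumptions beyond stability, realizability and exact training.

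The examples are finely tuned, and their fixed dimension is very large. We have not treated the step sizes $\alpha_k=1/k$, the average-cost case, other initializations or rounding errors. It would also be interesting to know whether the same behavior occurs for linear systems with quadratic costs.
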